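# Optimizing Paper Bidding for Every Similarity Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

During conference bidding, reviewers arrive one at a time, and the order in which they see the papers affects what they bid on. Fiez, Shah and Ratliff (2020) formalized this problem and proposed the SUPER\* algorithm. They proved it near-optimal for block similarity matrices with exponentially small noise and deterministic bids. We give global guarantees for every similarity matrix.

Let $\alpha$ be the Poisson concavity ratio of the paper-side gain. This is the ratio that known rounding methods deliver, and we show that it is the best possible for orderings fixed in advance. Our main theorem is that a polynomial-time adaptive algorithm beats $\alpha$ by a constant whenever $\alpha<1$, for every bidding function and every unknown arrival order. This constant is very small.

We also determine the exact worst-case ratio of SUPER\* with zero heuristic under decomposable models. For logarithmic position bias it is $0.7704\ldots$, and it exceeds $0.79$ for the square-root gain. Under the bidding function of the original community theorem, a suitable heuristic makes SUPER\* exactly optimal on every matrix. Under logarithmic position bias, no polynomial-time algorithm comes arbitrarily close to optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

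## 1 Introduction

The quality of peer review depends on finding willing and qualified reviewers for each submission, and many conferences collect bids for this purpose. Papers near the top of a reviewer's list attract more bids. The platform must therefore divide the top positions between papers that need bids and papers that interest the reviewer.

Fiez, Shah and Ratliff (2020), henceforth FSR, modeled this trade-off. Their SUPER\* algorithm is optimal for the last reviewer. Their main global result (FSR, Theorem 4) places it within $0.0001$ of the optimum under two strong assumptions. The similarity matrix must be block diagonal up to noise exponentially small in the number of papers. In addition, a reviewer must bid only on the first paper shown, and do so deterministically.

FSR left open whether arbitrary matrices admit a globally optimal algorithm or make the problem hard. They also asked how to solve the *passive* problem, in which all orderings are chosen in advance. This paper addresses these questions.

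### 1.1 Our contributions

**Algorithm design (Section 3).** We introduce an algorithm called VOTE. It plans with a concave relaxation that measures how much a policy can vary each bid probability. It then corrects the plan by occasional majority votes among papers that compete for positions.

**A guarantee for the full model (Section 4.1).** The best ratio of a passive algorithm is exactly $\alpha$. VOTE achieves $\alpha+(1-\alpha)^C$ for an absolute constant $C$.

**Global guarantees for SUPER\* (Section 4.2).** Let $A_m$ be the total attention given to the first $m$ positions in a decomposable model. The worst-case ratio of SUPER\* with zero heuristic is exactly $\inf_m A_{2m}/(2A_m)$. With a different heuristic, we remove both the community assumption and the additive error from FSR's Theorem 4(a).

**Hardness (Section 4.3).** FSR's running example has no polynomial-time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

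### 1.2 Related Work

We know of no later global guarantee for the FSR model. The closest general result is due to Barman, Fawzi and Fermé (2021). They introduced $\alpha$ and attained it for concave coverage by rounding a linear program. They also proved that beating it for that problem is NP-hard when the gain is sublinear. Our passive algorithm is a direct adaptation of their method. Theorem 1 shows that their threshold does not carry over to bidding.

Suppose that only the top position attracts bids, only a paper's first bid counts, and there is no reviewer-side gain. The problem is then matching with stochastic rewards on a known graph. Linear programming gives $1-1/e$ here and in broader probing models; see Derakhshan, Ghasemi and MacRury (2026) and their references. Derakhshan and Farhadi (2023) beat $1-1/e$ in query-commit matching, where probes are unlimited and the algorithm chooses their order. Udwani (2026) obtains $0.591$ when the graph is unknown. In our problem, each arrival assigns all papers at once and the concave gain is arbitrary.

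Greedy policies achieve $1/2$ in general stochastic allocation models (Chan and Farias, 2009). Fractional online allocation with concave returns admits at least $1-1/e$ (Devanur and Jain, 2012). Our analysis of SUPER\* resembles the curvature bound of Conforti and Cornuéjols (1984), but its parameter depends only on the position bias.

VOTE borrows several ideas. Combining two matchings along paths and cycles appears in Feldman et al. (2009). Favoring a candidate that lost earlier underlies online correlated selection (Fahrbach et al., 2020). Using an improved policy only rarely is the conservative policy iteration of Kakade and Langford (2002). The heuristic in Theorem 3 is a rollout in the sense of Bertsekas, Tsitsiklis and Wu (1997).

## 2 Problem Formulation

There are $n$ reviewers, $d$ papers and a known similarity matrix $S\in[0,1]^{n\times d}$. The reviewers arrive in an arbitrary fixed order, which the algorithm does not know.

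**Reviewer bidding model.** Reviewer $i$ sees paper $j$ at position $\pi_i(j)$ and bids on it independently with probability $f(\pi_i(j),S_{ij})$. The bids are observed before the next arrival.

**Gain function.** If paper $j$ ends with $g_j$ bids, the gain is
$$\mathcal G=\sum_j\gamma(g_j)+\lambda\sum_{i,j}\gamma_r(\pi_i(j),S_{ij}).$$
Here $\lambda\ge0$, and $\gamma\ge 0$ is non-decreasing and concave. The functions $f$ and $\gamma_r\ge0$ are non-increasing in position and non-decreasing in similarity.

The case of constant $\gamma$ is trivial. Otherwise we may assume $\gamma(0)=0$ and $\gamma(1)=1$, since subtracting $\gamma(0)$ can only lower a ratio. We interpolate $\gamma$ linearly between integers and write $\Delta(k)=\gamma(k+1)-\gamma(k)\in[0,1]$. All functions are assumed efficiently computable. We ignore rounding errors, which can be made exponentially small.

**Benchmark.** OPT is the largest expected gain of a policy that knows $S$, observes bids, and may even choose adaptively which reviewer comes next.

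**SUPER\*.** Given the current bid counts $g_j$ and a heuristic $h_j$ for future bids, SUPER\* shows reviewer $i$ an ordering that maximizes
$$\sum_j f(\pi(j),S_{ij})\,\Delta(g_j+h_j)+\lambda\sum_j\gamma_r(\pi(j),S_{ij}).$$
The zero heuristic is $h=0$.

**Poisson concavity ratio.** Define
$$G(\mu)=\mathbb E\,\gamma(\mathrm{Poi}(\mu)),\qquad \alpha=\inf_{m\in\{1,2,\dots\}}\frac{G(m)}{\gamma(m)}.$$
For $\gamma(x)=\sqrt x$ we have $\alpha\approx0.773$. For $\gamma(x)=\min\{x,r\}$ we have $\alpha=1-r^re^{-r}/r!$ (Barman et al., 2021).

## 3 Algorithm

### 3.1 Planning Future Bids

A *plan* $x$ consists of a doubly stochastic matrix $x_i=(x_{ijk})_{j,k}$ for each reviewer. By Birkhoff's theorem, we can efficiently draw an ordering from $x_i$ that puts paper $j$ at position $k$ with probability $x_{ijk}$. To run a plan *passively* is to draw these orderings independently.

Let $p_{ijk}=f(k,S_{ij})$. Let $P_{ij}$ and $P'_{ij}$ be independent variables, each equal to $p_{ijk}$ with probability $x_{ijk}$. Define
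$$y_{ij}=\mathbb EP_{ij},\qquad \phi_{ij}=\mathbb E|P_{ij}-P'_{ij}|,$$
$$\mu_j=\sum_i y_{ij},\qquad \Phi_j=\sum_i\phi_{ij},\qquad Q_j=\sum_i\mathbb EP_{ij}^2 .$$
The passive expected gain is $\sum_j v_j+R$, where
$$v_j=\mathbb E\,\gamma\Big(\sum_i\mathrm{Ber}(y_{ij})\Big),\qquad R=\lambda\sum_{i,j,k}x_{ijk}\gamma_r(k,S_{ij}),$$
and the Bernoulli variables are independent. Our relaxation maximizes
$$W(x)=\sum_jU_j+R,\qquad U_j=\min\Big\{\gamma(\mu_j),\ G(\mu_j)+\frac{\Phi_j+Q_j}{2}\Big\}.$$

### 3.2 Intuition Behind the Algorithm

Every paper satisfies $v_j\ge\alpha U_j$. If equality nearly holds, then the paper's bid count is nearly Poisson, and the second term in $U_j$ keeps $\Phi_j$ bounded away from zero. Two draws from the plan then offer the paper appreciably different bid probabilities. We would like to give it the better one when it is short of bids.

Two orderings differ along cycles, and all papers on a cycle must use the same ordering. Cutting the cycles into pieces of length at most $L$ loses a fraction $O(1/L)$ of the bids. A majority vote on each piece gives each paper influence $\Omega(1/\sqrt L)$, which outweighs this loss. The argument needs nearly independent votes, so we first modify the plan to decorrelate the bids.

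### 3.3 Formal Algorithm Description

Assume $\alpha<1$, and set
$$\ell=1-\alpha,\quad L=\lceil10^{10}\ell^{-28}\rceil,\quad \varepsilon=L^{-4},\quad\eta=\varepsilon^5,\quad\zeta=L^{-41}.$$
Paper $j$ is *critical* if $v_j<(\alpha+\zeta)U_j$. Each subroutine below *places* some papers, and the others fill the vacant positions arbitrarily. A bid on a placed paper is *counted*.

**Algorithm 1: VOTE**

1. Compute a plan with $W(x)\ge(1-L^{-44})\max W$.
2. If $\sum_{j\text{ critical}}U_j<(1-L^{-2}/2)W(x)$, run the plan passively.
3. Otherwise, initialize *shadow counts* $M_j=0$. For each arriving reviewer, independently do one of the following.
   - With probability $1-1/L$, use Scatter and add its counted bids to $M$.
   - With probability $1/L$, use Majority. Then simulate Scatter and its bids with fresh randomness, and add the simulated counted bids to $M$.

**Algorithm 2: Scatter, for reviewer $i$**

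Call $(j,k)$ *large* if $j$ is critical and $p_{ijk}>\varepsilon$. Let $m_k=\sum_{j:(j,k)\text{ large}}x_{ijk}$.

1. Draw $\pi$ from $x_i$. Open each position $k$ for which $(\pi^{-1}(k),k)$ is large. Open each other position independently with probability $\varepsilon$.
2. Independently of everything else, each position $k$ nominates at most one paper. For each large $(j,k)$, it nominates $j$ with probability $x_{ijk}/(m_k+\varepsilon)$.
3. Place a paper $j$ with no nomination at $\pi(j)$ if that position is not open. Place a paper with exactly one nomination at the nominating position if that position is open.

**Algorithm 3: Majority, for reviewer $i$**

1. For each critical $j$, let $t$ be the sum of $y_{i'j}$ over earlier reviewers $i'$, and fix a median of $\mathrm{Poi}(t)$. Set $\sigma_j=1$ if $M_j$ is below it and $\sigma_j=-1$ if $M_j$ is above it. At the median, use an independent coin, biased so that $\sigma_j$ would be fair if $M_j\sim\mathrm{Poi}(t)$. The other papers get independent fair signs.
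2. Draw $\pi,\pi'$ independently from $x_i$. Form a multigraph on the positions, with an edge $\{\pi(j),\pi'(j)\}$ for each paper $j$. It is a union of cycles, possibly loops.
3. In each cycle with $s>L$ edges, number the edges $0,\dots,s-1$ from a uniformly random start. Delete those numbered by multiples of $L$.
4. A paper's *better* ordering is whichever of $\pi,\pi'$ gives it the larger bid probability, with ties going to $\pi$. Each remaining paper votes for its better ordering if $\sigma_j=1$, and for the other if $\sigma_j=-1$.
5. In each component, place all papers according to the winning ordering. Break a tied vote with a fair coin.

Neither subroutine uses a position twice. In Scatter, an open position can go only to its nominee, and any other position only to its occupant under $\pi$. In Majority, distinct components have disjoint sets of positions.

## 4 Theoretical Results

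All proofs are in Appendix A.

### 4.1 A Global Guarantee for Every Model

We first identify the limit of passive algorithms.

**Proposition 1.** *For every $\gamma$, a polynomial-time passive algorithm has $\mathbb E\mathcal G\ge\alpha\,\mathrm{OPT}$ on every instance. No passive algorithm, whatever its running time, guarantees a larger ratio.*

Our main theorem passes this limit.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix any $\gamma$ with $\alpha<1$. Then VOTE runs in polynomial time, and for every $S$, $f$, $\gamma_r$, $\lambda$ and arrival order,*
$$\mathbb E\mathcal G\ge\big(\alpha+(1-\alpha)^C\big)\,\mathrm{OPT}.$$

The proof gives $C=2728$, so the separation is qualitative. The next subsection gives numerically meaningful improvements for the models used by FSR.

### 4.2 Global Guarantees for SUPER\*

A model is *decomposable* if $f(k,s)=a_kf^S(s)$ and $\gamma_r(k,s)=a_k\gamma_r^S(s)$, for a sequence $1\ge a_1\ge a_2\ge\dots\ge0$ with $a_1>0$. On this class, SUPER\* reduces to sorting. Let
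$$A_m=a_1+\dots+a_m,\qquad \tau=\inf_{m\ge1}\frac{A_{2m}}{2A_m}.$$

**Theorem 2.** *Consider SUPER\* with zero heuristic in a decomposable model.*

*(a) For every $S$, $\gamma$, $\lambda$ and arrival order, $\mathbb E\mathcal G\ge\tau\,\mathrm{OPT}$.*

*(b) For each sequence $(a_k)$, statement (a) fails if $\tau$ is replaced by any larger constant.*

*(c) If $a_k=1/\log_2(k+1)$, then $\tau=A_{10}/(2A_5)=0.7704\ldots$. If also $\gamma(x)=\sqrt x$, then $\mathbb E\mathcal G\ge0.79\,\mathrm{OPT}$.*

Under logarithmic position bias, this raises the guarantee of Proposition 1 from $0.632$ to $0.770$ for $\min\{x,1\}$, and from $0.773$ to $0.79$ for $\sqrt x$.

FSR's Theorem 4 uses the bidding function $\mathbf 1\{k=1\}\mathbf 1\{S_{ij}>s/2\}$. For such functions, the similarity matrix needs no structure.

**Theorem 3.** *Suppose that $f(1,\cdot)$ takes values in $\{0,1\}$ and that $f(k,\cdot)=0$ for $k\ge2$. There is a polynomial-time heuristic with which SUPER\* attains exactly OPT for every $S$, $\gamma$, $\gamma_r$, $\lambda$ and arrival order.*

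### 4.3 Hardness of Global Optimality

In FSR's running example, a constant loss is unavoidable.

**Theorem 4.** *Fix $\lambda\ge0$, and let*
$$\gamma(x)=\sqrt x,\qquad f(k,s)=\frac{s}{\log_2(k+1)},\qquad\gamma_r(k,s)=\frac{2^s-1}{\log_2(k+1)}.$$
*There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves ratio $1-\varepsilon_0$. This holds even if the arrival order is known and the benchmark must follow it.*

## 5 Discussion

These results extend the global theory of paper bidding from community matrices to arbitrary ones. Several questions remain.

- The best polynomial-time ratio is unknown. Can the improvement in Theorem 1 be made large enough to matter in practice?
- Theorem 2 is tight over the class of concave gains. What is the exact ratio of SUPER\* for the square root?
- We have run no experiments. Does a plan maximizing $W$ give SUPER\* a useful heuristic on conference data?

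## References

- S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS 2021; arXiv:2010.00970.
- P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.
- D. Bertsekas, J. Tsitsiklis, C. Wu. Rollout algorithms for combinatorial optimization. *J. Heuristics*, 1997.
- C. Chan, V. Farias. Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems. *Math. Oper. Res.*, 2009.
- M. Conforti, G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.
- M. Derakhshan, A. Farhadi. Beating $(1-1/e)$-approximation for weighted stochastic matching. SODA 2023.
- M. Derakhshan, A. Ghasemi, C. MacRury. Approximation algorithms for action-reward query-commit matching. arXiv:2603.13487, 2026.
- N. Devanur, K. Jain. Online matching with concave returns. STOC 2012.
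- M. Fahrbach, Z. Huang, R. Tao, M. Zadimoghaddam. Edge-weighted online bipartite matching. FOCS 2020.
- J. Feldman, A. Mehta, V. Mirrokni, S. Muthukrishnan. Online stochastic matching: beating $1-1/e$. FOCS 2009.
- T. Fiez, N. Shah, L. Ratliff. A SUPER\* algorithm to optimize paper bidding in peer review. arXiv:2007.07079, 2020.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
- R. Udwani. Online matching with arbitrary stochastic rewards. arXiv:2611.03598, 2026.

## Appendix A: Proofs

**Notation.** We generate bids from independent uniform variables $\omega_{ij}\in[0,1]$. Reviewer $i$ bids on $j$ when $\omega_{ij}$ is at most the bid probability. Under any policy, the ordering shown to $i$ is determined by the other reviewers' variables and the policy's own coins.

Let $\psi_\mu(k)=\Pr(\mathrm{Poi}(\mu)=k)$ and $c_k=\Delta(k)-\Delta(k+1)\ge0$. Then
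$$G'(\mu)=\mathbb E\,\Delta(\mathrm{Poi}(\mu)),\qquad -G''(\mu)=\sum_kc_k\psi_\mu(k).$$
Since $G$ is concave and $\gamma$ is linear between integers, $G\ge\alpha\gamma$ on $[0,\infty)$.

If $F$ is concave and $Z$ is a non-negative integer variable with mean $y\le1$, then
$$\mathbb EF(Z)\le F(0)+y\,(F(1)-F(0))=\mathbb EF(\mathrm{Ber}(y)).\tag{1}$$
Replacing the Bernoulli variables in $v_j$ by Poisson variables one at a time gives
$$v_j\ge G(\mu_j)\ge\alpha\gamma(\mu_j)\ge\alpha U_j.\tag{2}$$
The monotone coupling satisfies $\mathbb E(\mathrm{Ber}(y)-\mathrm{Poi}(y))^+=y-1+e^{-y}\le y^2/2$. As $\gamma$ is non-decreasing and 1-Lipschitz,
$$v_j\le G(\mu_j)+\tfrac12\sum_iy_{ij}^2.\tag{3}$$

### A.1 Proof of Proposition 1: The Passive Problem

The position probabilities of an optimal policy form a plan. By Jensen's inequality, $\mathrm{OPT}\le\max_x\big(\sum_j\gamma(\mu_j)+R\big)$. This is a linear program. By (2), running its solution passively achieves ratio $\alpha$.

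For the converse, fix integers $1\le m\le K$. Take $f(k,s)=s\mathbf 1\{k=1\}$, $\lambda=0$ and $n=Kd$, and let all similarities equal $p=m/K$. By (3) and the concavity of $G$, any fixed orderings gain at most $d(G(m)+mp/2)$ in expectation. The same bound then holds for randomized passive algorithms.

The policy that always shows a least-bid paper first gains $d\gamma(Z/d)$, where $Z\sim\mathrm{Bin}(n,p)$. Its expected gain is $d(\gamma(m)-o(1))$ as $d\to\infty$. Let $K\to\infty$ and take the infimum over $m$. ∎

### A.2 Proof of Theorem 1: Beating the Poisson Concavity Ratio

Section A.2.1 states four lemmas. Section A.2.2 bounds the gain of a critical paper, and Section A.2.3 completes the argument. The lemmas are proved in Section A.2.4.

#### A.2.1 Preliminaries

Let $H=\gamma-G$ and $\kappa(\mu)=\sum_kc_k\min\{\psi_\mu(k),\psi_\mu(k+1)\}$. Note that $\kappa\le-G''$.

**Lemma 1.** *For $\mu>0$, we have $H(\mu)\le\gamma(\mu)/(2\sqrt\mu)$ and $H(\mu)\le\mu\kappa(\mu)$. For $\mu\le1$, we also have $H(\mu)\le\mu^2/2$. In particular, $\ell\le1/2$.*

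**Lemma 2.** *The function $W$ is concave, and $\max W\ge\mathrm{OPT}$.*

**Lemma 3.** *Every critical paper $j$ satisfies the following.*

- *(a) $\ell\le\mu_j\le\ell^{-2}$.*
- *(b) $\kappa(\nu)\ge\ell^4/4$ for all $\nu\in[\mu_j-\eta,\mu_j]$.*
- *(c) $y_{ij}\le\eta$ for all $i$.*
- *(d) $\Phi_j\ge\ell^2/4$.*

**Lemma 4.** *In Scatter, a critical paper $j$ receives a counted bid with probability in $[(1-2\varepsilon)y_{ij},\,y_{ij}]$. Moreover, let $J$ be a set of at most $L$ critical papers, and let $I$ be the set of reviewers who have arrived. Then $(M_j)_{j\in J}$ is within total variation distance $1/L$ of independent Poisson variables with means $\sum_{i\in I}y_{ij}$.*

#### A.2.2 The Gain of a Critical Paper

Suppose that VOTE reaches step 3. Fix a critical paper and suppress its index. Number the reviewers in order of arrival, and let $t_i=\sum_{l<i}y_l$. Let $B_i$ indicate a real counted bid from reviewer $i$, and put $N_i=B_1+\dots+B_i$. Let $M_i$ be the shadow count after reviewer $i$.

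Define
$$\Gamma_i(k)=\mathbb E\,\gamma\big(k+\mathrm{Poi}(\mu-t_{i+1})\big),\qquad h_i(k)=\Gamma_i(k+1)-\Gamma_i(k).$$
Each $h_i$ is non-increasing with values in $[0,1]$. Also $\Gamma_0(0)=G(\mu)$ and $\Gamma_n=\gamma$. By (1), $\Gamma_{i-1}(k)\le\Gamma_i(k)+y_ih_i(k)$. Telescoping $\Gamma_i(N_i)$ therefore gives
$$\mathbb E\gamma(N_n)-G(\mu)\ge\sum_i\mathbb E\big[(B_i-y_i)h_i(N_{i-1})\big].\tag{4}$$
The choice of subroutine is independent of the past. Conditional on Scatter, the $i$th term is at least $-2\varepsilon y_i$ by Lemma 4. We now condition on Majority.

**Passing to shadow counts.** Given the past, Majority yields a counted bid with probability at most $\mathbb E(P_i+P'_i)=2y_i$. Hence $|\mathbb E[B_i-y_i\mid\text{past}]|\le y_i$.

The counts $N$ and $M$ can separate only through a real or simulated bid in a Majority round. Thus $\Pr(N_{i-1}\ne M_{i-1})\le3\mu/L$. Replacing $N_{i-1}$ by $M_{i-1}$ changes the $i$th term by at most $3\mu y_i/L$.

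**Bounding the effect of the vote.** Let $P_i,P'_i$ be the paper's bid probabilities under $\pi,\pi'$. Let $K$ indicate that its edge is not deleted. Let $\chi=1$ if its better ordering wins, and $\chi=-1$ otherwise. Its probability of a counted bid is
$$K\Big(\frac{P_i+P_i'}2+\chi\frac{|P_i-P'_i|}2\Big).$$
The orderings and deletions are independent of the past, and $\Pr(K=1\mid\pi,\pi')\ge1-2/L\ge1/2$.

Condition on the orderings and deletions, with $K=1$. The paper's component has $s\le L$ edges. Suppose first that the shadow counts of its critical papers are the independent Poisson variables of Lemma 4. The votes are then independent and fair.

Let $\Sigma_s$ be a sum of $s$ independent fair signs. Symmetry gives $\mathbb E[\chi\mid\sigma,M_{i-1}]=\sigma\,\mathbb E|\Sigma_s|/s$. Since $\mathbb E\Sigma_s^2=s$ and $\mathbb E\Sigma_s^4\le3s^2$, Hölder's inequality gives $\mathbb E|\Sigma_s|\ge\sqrt{s/3}$. Therefore
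$$\mathbb E[\chi h_i(M_{i-1})]\ge\frac{D_i}{2\sqrt L},\qquad D_i:=\mathbb E[\sigma h_i(X)]\ge0,$$
where $X\sim\mathrm{Poi}(t_i)$ and $\sigma$ is computed from $X$.

By Lemma 4, using the true shadow counts changes this expectation by at most $2/L$. Since $\phi_i\le2y_i$, the $i$th term of (4), conditional on Majority, is at least
$$\frac{\phi_iD_i}{8\sqrt L}-\frac{\phi_i}L-\frac{2y_i}L-\frac{3\mu y_i}L\ \ge\ \frac{\phi_iD_i}{8\sqrt L}-\frac{(4+3\mu)y_i}L.\tag{5}$$

**Bounding $D_i$.** Let $m$ be the chosen median of $X$. As $\mathbb E\sigma=0$ and $h_i$ is non-increasing,
$$D_i=\mathbb E|h_i(X)-h_i(m)|\ge\sum_k\big(h_i(k)-h_i(k+1)\big)\min\{\Pr(X\le k),\Pr(X>k)\}.$$
The minimum is at least $\psi_{t_i}(k)\min\{1,t_i/(k+1)\}$. Also $h_i(k)-h_i(k+1)=\mathbb Ec_{k+X'}$, where $X'\sim\mathrm{Poi}(\mu-t_{i+1})$ is independent of $X$.

The sum $Z=X+X'$ is Poisson with mean $\nu=\mu-y_i\ge t_i$. By Lemma 3,
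$$D_i\ge\mathbb E\Big[c_Z\min\Big\{1,\frac{t_i}{Z+1}\Big\}\Big]\ge\frac{t_i}\nu\,\mathbb E\Big[c_Z\min\Big\{1,\frac\nu{Z+1}\Big\}\Big]=\frac{t_i\kappa(\nu)}\nu\ge\frac{t_i\ell^6}4.$$
Next, $t_i\ge\frac12\sum_{l<i}\phi_l$ and $\phi_l\le2\eta$. Hence
$$\sum_i\phi_it_i\ge\frac{\Phi^2-2\eta\Phi}4\ge\frac{\Phi^2}8\ge\frac{\ell^4}{128}.$$
It follows that $\sum_i\phi_iD_i\ge\ell^{10}/512$.

**Summing over reviewers.** We combine (4) and (5), using $\mu\le\ell^{-2}$ and $\sqrt L\ge10^5\ell^{-14}$:
$$\mathbb E\gamma(N_n)-G(\mu)\ge\frac1L\Big(\frac{\ell^{10}}{4096\sqrt L}-\frac{4\mu+3\mu^2}L\Big)-2\varepsilon\mu\ge\frac{(10-7-2)\ell^{-4}}{L^2}\ge\frac{\gamma(\mu)}{L^2}.$$
Uncounted bids can only help. Thus every critical paper satisfies
$$\mathbb E\gamma(g_j)\ge(\alpha+L^{-2})U_j.\tag{6}$$

#### A.2.3 Completing the Bound

If VOTE runs the plan passively, then (2) and the definition of a critical paper give
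$$\mathbb E\mathcal G\ge\alpha W+\zeta\Big(W-\sum_{j\text{ critical}}U_j\Big)\ge(\alpha+L^{-43}/2)W.$$
Otherwise, all terms of the gain are non-negative, so (6) gives
$$\mathbb E\mathcal G\ge(\alpha+L^{-2})(1-L^{-2}/2)W\ge(\alpha+L^{-2}/2)W.$$
By Lemma 2, $W\ge(1-L^{-44})\mathrm{OPT}$. In both cases, $\mathbb E\mathcal G\ge(\alpha+L^{-44})\mathrm{OPT}$. Since $\ell\le1/2$, we have $L\le\ell^{-62}$, so $C=62\cdot44=2728$ suffices.

Step 1 maximizes a non-negative concave function over an explicit polytope to fixed relative accuracy. The ellipsoid method does this in polynomial time. Each $v_j$ is computed by convolution, and both subroutines run in polynomial time. ∎

#### A.2.4 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $X\sim\mathrm{Poi}(\mu)$. From $\gamma(X)\ge\gamma(\mu)\min\{1,X/\mu\}$ we get
$$H(\mu)\le\frac{\gamma(\mu)\,\mathbb E(\mu-X)^+}{\mu}\le\frac{\gamma(\mu)}{2\sqrt\mu}.$$
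At the positive integers, this shows $\alpha\ge1/2$. For $\mu\le1$, we have $H(\mu)\le\mu-(1-e^{-\mu})\le\mu^2/2$.

For the remaining bound, write $\gamma(x)=\Delta(\infty)x+\sum_{r\ge1}c_{r-1}\min\{x,r\}$. The linear term contributes nothing to $H$. If $\mu\le r$, the coefficient of $c_{r-1}$ in $H(\mu)$ is
$$\mathbb E(X-r)^+\le\mathbb E[(X-\mu)\mathbf 1\{X>r\}]=\mu\psi_\mu(r).$$
If $\mu\ge r$, it is
$$\mathbb E(r-X)^+\le\mathbb E[(\mu-X)\mathbf 1\{X<r\}]=\mu\psi_\mu(r-1).$$
In each case, the bound equals $\mu\min\{\psi_\mu(r-1),\psi_\mu(r)\}$. Summing over $r$ gives $H(\mu)\le\mu\kappa(\mu)$. ∎

**Proof of Lemma 2.** The quantities $\mu_j$, $Q_j$ and $R$ are linear in $x$. So is $F(z)=\Pr(P_{ij}\le z)$, which makes $\phi_{ij}=2\int_0^1F(z)(1-F(z))\,dz$ concave. Hence $W$ is concave.

Let $x$ be the plan formed by the position probabilities of an optimal policy. The policy's weighted reviewer-side gain has expectation $R$. Jensen's inequality gives $\mathbb E\gamma(g_j)\le\gamma(\mu_j)$.

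Now compare the policy's bids with the independent indicators $\mathbf 1\{\omega_{ij}\le y_{ij}\}$. Its bid probability for $(i,j)$ has the law of $P_{ij}$ and is independent of $\omega_{ij}$. So it obtains a bid while the indicator is zero with probability
$$\mathbb E(P_{ij}-y_{ij})^+\le\mathbb E(P_{ij}-P'_{ij})^+=\phi_{ij}/2.$$
Thus $\mathbb E\gamma(g_j)\le v_j+\Phi_j/2$. By (3), this is at most $G(\mu_j)+(\Phi_j+Q_j)/2$. Hence $\mathbb E\gamma(g_j)\le U_j$. ∎

**Proof of Lemma 3.** Suppress $j$. Criticality implies $\mu>0$ and
$$G(\mu)\le v<(1-\ell/2)U\le(1-\ell/2)\gamma(\mu).\tag{7}$$

(a) By (7), $H(\mu)>\ell\gamma(\mu)/2$. The first and third bounds of Lemma 1 give $\mu\le\ell^{-2}$ and $\mu\ge\ell$.

(b) By (a), $\gamma(\mu)\ge\ell$, so $H(\mu)\ge\ell^2/2$. Since $H$ is 1-Lipschitz, $H(\nu)\ge\ell^2/4$. Therefore $\kappa(\nu)\ge H(\nu)/\nu\ge\ell^4/4$.

(c) Suppose $y_i>\eta$. Using (1), replace $\mathrm{Ber}(y_i)$ by $\mathrm{Ber}(\eta)+\mathrm{Poi}(y_i-\eta)$, and the other Bernoulli variables by Poisson variables. Taylor's theorem and (b) give
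$$v\ge G(\mu-\eta)+\eta G'(\mu-\eta)\ge G(\mu)+\frac{\eta^2\ell^4}8\ge\Big(\alpha+\frac{\eta^2\ell^6}8\Big)\gamma(\mu).$$
As $\eta^2\ell^6/8\ge\zeta$, this contradicts criticality.

(d) By (7), $U-G(\mu)\ge\ell G(\mu)/2\ge\ell^2/4$. Hence $\Phi+Q\ge\ell^2/2$. Also $\mathrm{Var}(P_i)=\mathbb E(P_i-P_i')^2/2\le\phi_i/2$, so $Q\le\eta\mu+\Phi/2$. Therefore $\frac32\Phi\ge\ell^2/2-\eta\ell^{-2}$, which gives $\Phi\ge\ell^2/4$. ∎

**Proof of Lemma 4.** Fix reviewer $i$. The expected number of nominations of a critical paper $j$ is at most
$$\sum_{k:(j,k)\text{ large}}\frac{x_{ijk}}\varepsilon\le\frac{y_{ij}}{\varepsilon^2}\le\varepsilon.$$
If $(j,k)$ is not large, then $j$ is placed at $k$ with probability $x_{ijk}(1-\varepsilon)\Pr(j\text{ has no nomination})$. If $(j,k)$ is large, this probability is
$$x_{ijk}\,\frac{m_k+\varepsilon(1-m_k)}{m_k+\varepsilon}\,\Pr(\text{no other position nominates }j).$$
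Both lie in $[(1-2\varepsilon)x_{ijk},\,x_{ijk}]$. This proves the first claim.

Let $V_j$ indicate a counted bid on $j$, and take distinct critical papers $j,j'$. The event that $V_j=V_{j'}=1$ and $j'$ is placed in a pair that is not large has probability at most $\varepsilon y_{ij}$. The symmetric bound also holds. If both pairs are large, the papers were nominated by distinct positions, which has probability at most $y_{ij}y_{ij'}/\varepsilon^4\le\varepsilon y_{ij}$. Hence
$$\Pr(V_j=V_{j'}=1)\le2\varepsilon(y_{ij}+y_{ij'}).$$

Put $Y_i=\sum_{j\in J}y_{ij}\le L\eta$. Let $E$ be the random vector that equals the unit vector $e_j$ with probability $y_{ij}$ for $j\in J$, and equals zero otherwise. The vector $V=(V_j)_{j\in J}$ satisfies $\Pr(V=0)\ge1-Y_i$ and
$$\Pr(V=e_j)\ge(1-2\varepsilon)y_{ij}-2\varepsilon\sum_{j'\in J\setminus\{j\}}(y_{ij}+y_{ij'}).$$
Thus $d_{\rm TV}(V,E)\le4L\varepsilon Y_i$.

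A vector of independent $\mathrm{Poi}(y_{ij})$ variables equals zero with probability at least $1-Y_i$, and equals $e_j$ with probability at least $y_{ij}(1-Y_i)$. Its distance from $E$ is therefore at most $Y_i^2\le L\varepsilon Y_i$.

The shadow counts are sums of independent Scatter outcomes, one per reviewer. Their distance from independent Poisson variables is at most
$$\sum_i5L\varepsilon Y_i\le5L^2\varepsilon\ell^{-2}\le1/L.\qquad∎$$

### A.3 Proof of Theorem 2: The Ratio of SUPER\*

Run SUPER\* and an optimal policy on the same variables $\omega_{ij}$. Call their orderings $\pi_i$ and $\pi_i^*$. Let $g_{ij}$ be the bid count of paper $j$ under SUPER\* when reviewer $i$ arrives. SUPER\* sorts the papers by
$$w_{ij}=f^S(S_{ij})\Delta(g_{ij})+\lambda\gamma_r^S(S_{ij}).$$
Its expected gain is $V=\mathbb E\sum_{i,j}w_{ij}a_{\pi_i(j)}$. Define
$$V^+=\mathbb E\sum_{i,j}w_{ij}\big(a_{\pi_i^*(j)}-a_{\pi_i(j)}\big)^+,\qquad V^-=\mathbb E\sum_{i,j}w_{ij}\big(a_{\pi_i(j)}-a_{\pi_i^*(j)}\big)^+.$$
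Sorting gives $V^+\le V^-$. Put $\rho=1/\tau-1$ and $A_0=0$.

**Bounding the promotions.** Consider the first $t$ papers in $\pi_i$. Suppose that $m$ of them receive more attention under $\pi_i^*$. Their total attention is at most $A_m$ under $\pi^*_i$ and at least $A_t-A_{t-m}$ under $\pi_i$. The sequence $(A_m)$ is concave, so
$$A_m+A_{t-m}\le A_{\lfloor t/2\rfloor}+A_{\lceil t/2\rceil}\le\frac{A_{2\lfloor t/2\rfloor}+A_{2\lceil t/2\rceil}}{2\tau}\le\frac{A_t}\tau.$$
The total increase is therefore at most $\rho A_t$. Each level set $\{j:w_{ij}>z\}$ is a prefix of $\pi_i$. Integrating over $z\ge0$ gives $V^+\le\rho V$.

**Comparing the final gains.** Suppose that $\theta\in[0,1]$ and $b\ge0$ satisfy
$$\theta\gamma(u)-u\Delta(x)\le b\gamma(x)\quad\text{for all integers }0\le u\le x.\tag{8}$$
Fix a paper $j$ and an outcome. Suppose SUPER\* obtains $x$ bids on $j$. Let $u$ be the number of bids obtained only by SUPER\*, and $e$ the number obtained only by the optimal policy. Let $s^-$ and $s^+$ be the sums of $\Delta(g_{ij})$ over these two sets of bids, respectively.

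Since $g_{ij}\le x$, we have $s^+\ge e\Delta(x)$. The bids of SUPER\* occur at distinct counts, so $s^-\le\gamma(u)$. Concavity and (8) give
$$\gamma(x-u+e)-\gamma(x)\le(e-u)\Delta(x)\le s^+-\theta s^-+b\gamma(x).$$

The triple $(\pi_i,\pi_i^*,g_{ij})$ is independent of $\omega_{ij}$. Hence the expectations of $s^\pm$, summed over papers, are the paper-side parts of $V^\pm$. The difference in weighted reviewer-side gains equals the reviewer-side part of $V^+-V^-$, which is at most that of $V^+-\theta V^-$. Therefore
$$\mathrm{OPT}-V\le V^+-\theta V^-+bV\le\big((1-\theta)\rho+b\big)V.\tag{9}$$
Taking $\theta=b=0$ proves (a).

**Construction for (b).** Fix $m$ and a small $\delta>0$, and let $T\to\infty$ through multiples of $m$. Take $d=2m$, $\lambda=0$, $f^S(s)=s$ and $\gamma(x)=\min\{x,r\}$, where $r=\lceil(1+\delta)TA_m/m\rceil$. Call the first $m$ papers *popular*.

Each of the first $T$ reviewers has distinct similarities in $[1-\delta,1]$. These rank the popular papers first, in an order that rotates cyclically from one reviewer to the next. The next $T$ reviewers have similarity one with the popular papers and zero with the others.

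In the first phase, SUPER\* keeps the popular papers on top in the rotating order until one of them has $r$ bids. Under this rotation, each has at most $TA_m/m$ expected bids. So with probability $1-o(1)$, none reaches $r$ in this phase. The expected gain of SUPER\* is thus at most
$$mr+T(A_{2m}-A_m)+o(T)=T(A_{2m}+\delta A_m)+o(T).$$
Another policy rotates the other papers through the top $m$ positions in the first phase, and the popular papers in the second. By the law of large numbers, it gains at least $2(1-\delta)TA_m-o(T)$. Letting $\delta\to0$ and taking the infimum over $m$ proves (b).

**Constants for (c).** For $a_k=1/\log_2(k+1)$, the first nine ratios, truncated to four decimals, are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $A_{2m}/(2A_m)$ | .8154 | .7853 | .7754 | .7716 | .7704 | .7705 | .7712 | .7722 | .7734 |

For $m\ge10$, the increments of the numerator and denominator have ratio
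$$\frac{a_{2m-1}+a_{2m}}{2a_m}\ge\frac{\log(m+1)}{\log(2m+2)}\ge\frac{\log11}{\log22}>0.775.$$
The infimum is therefore attained at $m=5$, and $\rho<0.298$.

For the square root and $x\ge1$,
$$\frac{\sqrt u}4-u\Delta(x)\le\frac1{64\Delta(x)}=\frac{\sqrt{x+1}+\sqrt x}{64}\le0.038\sqrt x.$$
The case $x=0$ is trivial, so (8) holds with $\theta=1/4$ and $b=0.038$. Then (9) gives $\mathrm{OPT}\le1.262\,V$, and hence $V\ge0.79\,\mathrm{OPT}$. ∎

### A.4 Proof of Theorem 3: Exact Optimality

Bids are deterministic, so OPT is the largest gain of a fixed collection of orderings. Let $R_{ij}$ be the largest weighted reviewer-side gain from reviewer $i$ when paper $j$ is first. It is found by solving an assignment problem.

**Constructing the heuristic.** Form a bipartite graph between reviewers and slots. If $f(1,S_{ij})=1$, join $i$ to each slot $(j,t)$, $1\le t\le n$, with weight $R_{ij}+\Delta(t-1)$. If $f(1,S_{ij})=0$, join $i$ to a private slot with weight $R_{ij}$.

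Since $\Delta$ is non-increasing, the best use of $g$ slots of a paper contributes $\gamma(g)$. A maximum-weight matching that covers the reviewers thus gives optimal *planned* orderings. When a reviewer arrives, let $h_j$ be the number of reviewers still to come whose planned ordering yields a bid on $j$.

**Optimality.** Let $\Psi_i$ be the final gain if SUPER\* serves the first $i$ arrivals and the planned orderings serve the rest. Then $\Psi_0=\mathrm{OPT}$. With this heuristic, SUPER\* chooses its $i$th ordering to maximize $\Psi_i$. The planned ordering would give $\Psi_i=\Psi_{i-1}$. Hence $\Psi_n\ge\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 4: Hardness

We use the hardness of Max-Cut on graphs of maximum degree three (Berman and Karpinski, 1999). There is $\delta>0$ such that, given such a graph and an integer $K$, it is NP-hard to distinguish $u^*\le K$ from $u^*\ge K+\delta|E|$. Here $E$ is the edge set and $u^*$ is the least number of uncut edges. We may assume that no vertex is isolated.

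**Construction.** Let $T$ be a large constant. Put $s=T^{-2}$ and $q=1-1/\log_23$. Create a paper $(v,t,b)$ for each vertex $v$, index $t\in\{1,\dots,T\}$ and sign $b\in\{+,-\}$. The reviewers arrive in two phases.

1. For each $(v,t)$, one reviewer has similarity one with $(v,t,+)$ and $(v,t,-)$.
2. For each edge $uv$, pair $t,t'$ and sign $b$, one reviewer has similarity $s$ with $(u,t,b)$ and $(v,t',b)$.

All other similarities are zero. Let $\mathrm{OPT}^\circ$ be the optimum for this arrival order.

By backward induction, the optimal expected final gain is non-decreasing in the current bid counts. So we may restrict to policies that show each reviewer's two relevant papers first. All such policies have the same reviewer-side gain.

**The first phase.** The paper shown first gets one bid. The paper shown second gets none with probability $q$, and one otherwise. The expected gain of this phase is the same for all policies. Let $X_{vtb}$ indicate that $(v,t,b)$ ends the phase without a bid. Then $\mathbb E(X_{vt+}+X_{vt-})=q$ for every policy.

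**The second phase.** We evaluate bids at the marginal values $\Delta$ that hold at the end of the first phase. Each paper is relevant to at most $3T$ second-phase reviewers. So the error is at most $2s\cdot6Ts$ per reviewer in expectation, and at most $24|E|/T$ in total.

If a reviewer's two papers have marginal values $D,D'$, the better ordering gains $s(D+D'-q\min\{D,D'\})$. In terms of the papers' indicators $X,X'$,
$$\min\{D,D'\}=\sqrt2-1+(2-\sqrt2)XX'.$$
After summing over signs, the terms $D+D'$ have an expectation that does not depend on the policy. With $Z_{vb}=\sum_tX_{vtb}$, we obtain
$$\mathrm{OPT}^\circ=C_0-q(2-\sqrt2)\min\,\mathbb E\Big[T^{-2}\sum_{uv\in E}\sum_bZ_{ub}Z_{vb}\Big]+O(|E|/T).$$
The minimum is over first-phase policies, and $C_0$ is efficiently computable.

**Removing adaptivity.** Let $Y_{vb}$ count the indices $t$ for which $(v,t,b)$ is shown second in the first phase. Then $Y_{v+}+Y_{v-}=T$. The difference $Z_{vb}-qY_{vb}$ is a sum of martingale differences with total variance at most $T/4$. Therefore
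$$\mathbb E|Z_{ub}Z_{vb}-q^2Y_{ub}Y_{vb}|\le T^{3/2}.$$
The quantity $T^{-2}\sum_{uv,b}Y_{ub}Y_{vb}$ is the expected number of uncut edges when each vertex $v$ independently takes sign $b$ with probability $Y_{vb}/T$. It is at least $u^*$, with equality for a policy that follows an optimal cut. Hence
$$\mathrm{OPT}^\circ=C_0-q^3(2-\sqrt2)\,u^*+O(|E|/\sqrt T),$$
with an absolute implied constant.

**Completing the reduction.** Fix $T$ large enough that the two Max-Cut cases give values of $\mathrm{OPT}^\circ$ separated by $\Omega(|E|)$. Every outcome has gain at most $C_1|E|$, where $C_1$ depends only on $T$ and $\lambda$.

An algorithm with ratio $1-\varepsilon_0$ has expected gain within $\varepsilon_0C_1|E|$ of $\mathrm{OPT}^\circ$. For small enough $\varepsilon_0$, averaging its gain over repeated simulations distinguishes the two cases with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $\mathrm{OPT}\ge\mathrm{OPT}^\circ$, the conclusion also holds for the benchmark OPT. ∎
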